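# A Shorter Proof of the Dimension-Free Guarantee for Q-MMR

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Jiang (2026) show that Q-MMR, a reweighting method for off-policy evaluation, has a dimension-free error bound when only $Q^\pi$ is realizable. We prove their theorem in full generality, with half the statistical term, by summing one scalar inequality over the levels of the MDP. A second short argument avoids the union bound over levels and replaces the sum of the weight norms by their root sum of squares. We also derive a data-independent guarantee from one matrix identity, without covering numbers or a higher-order term. This last result changes the original sample-size condition, and a counterexample shows that some change is necessary.

## 1 Introduction

Off-policy evaluation (OPE) asks for the return $J(\pi)$ of one policy, given trajectories generated by another. The Q-MMR estimator $\widehat J$ of Li and Jiang (2026) reweights the observed rewards. At each level $h$ it chooses weights $w_h\in\mathbb R^n$ that make a moment-matching loss $L_h$ small. Their main theorem (their Theorem 1) states that, with probability at least $1-\delta$,

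$$
|\widehat J-J(\pi)|\le \sum_{h=1}^H L_h+V_{\max}\sqrt{\frac{2\log(2(H+1)/\delta)}{n}}\;\sum_{h=0}^H\|w_h\|_n. \tag{1}
$$

Their analysis can be simplified in two places.

- **The main guarantee.** The original proof concentrates the Bellman residuals and then rewrites a double sum over levels and samples twice, first to remove the rewards and then to shift the weights. We follow one scalar, the weighted value still to be collected, and bound its change over one level.
- **The data-independent guarantee.** The original passage from empirical to population weights uses three families of representers, two covering arguments and five lemmas. We treat the matching equations as a linear system and perturb it once.

Section 3.1 contains the whole proof of (1), and nothing later is needed for it. The original proof is already short, and ours uses the same ingredients: the Bellman equation, realizability, Hoeffding's inequality and a telescoping sum. The saving there is in the number of steps, and it is modest. Section 3.2 changes the probabilistic argument and gains up to a factor of order $\sqrt H$. The largest reduction in length is in Section 4. Table 1 summarizes the results, and Appendix A credits earlier ideas.

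**Table 1.** Statistical terms in units of $V_{\max}\sqrt{\log(2(H+1)/\delta)/n}$.

| Result | Statistical term | Argument |
|---|---|---|
| Li and Jiang, Theorem 1 | $\sqrt2\sum_h\lVert w_h\rVert_n$ | two substitutions in the total error |
| Theorem 1 | $\frac1{\sqrt2}\sum_h\lVert w_h\rVert_n$ | one inequality per level |
| Theorem 2 | $(\sum_h\lVert w_h\rVert_n^2)^{1/2}$ | one exponential potential |
| Theorem 3 (data-independent) | $3(\sum_h\lVert w_h^\star\rVert_2^2)^{1/2}$ | one matrix identity |

## 2 Preliminaries

**Finite-horizon MDPs.** The state and action spaces are finite, and the states are partitioned into levels $0,\dots,H$. A trajectory is $s_0,a_0,r_0,\dots,s_H,a_H,r_H$, where $(s_0,a_0)$ is fixed, $r_0=0$ and $r_h\in[0,R_{\max}]$. Let $V_{\max}=HR_{\max}>0$.

For the target policy $\pi$, let $Q^\pi(s,a)$ be the expected total reward from $(s,a)$ onward, so that $J(\pi)=Q^\pi(s_0,a_0)$. Write $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$.

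**Off-policy evaluation.** The data are $n$ i.i.d. trajectories of a behavior policy, indexed by a superscript $i$. Let $\mathcal G_h$ be the $\sigma$-field generated by all trajectories up to and including $(s_h^i,a_h^i)$. For each $h\ge1$ we are given a class $\mathcal F_h$ of functions on the state-action pairs of level $h$.

**Assumption 1 (Realizability).** For $1\le h\le H$, the restriction of $Q^\pi$ to level $h$ belongs to $\mathcal F_h$.

**Math notation.** On $\mathbb R^n$, let $\langle u,v\rangle=\frac1n\sum_i u^iv^i$ and $\|u\|_n=\langle u,u\rangle^{1/2}$. The vectors $r_h,q_h,v_h$ have coordinates
$$r_h^i,\qquad q_h^i=Q^\pi(s_h^i,a_h^i),\qquad v_h^i=Q^\pi(s_h^i,\pi),$$
and $v_{H+1}=0$. Throughout, $\delta\in(0,1)$ and $\ell=\log(2(H+1)/\delta)$.

**Hoeffding's inequality** (Hoeffding, 1963). If $y$ has independent coordinates in $[0,V_{\max}]$ and $w\in\mathbb R^n$ is fixed, then
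$$
\mathbb P\Big(|\langle w,y-\mathbb Ey\rangle|>V_{\max}\|w\|_n\sqrt{\ell/(2n)}\Big)\le 2e^{-\ell}=\frac{\delta}{H+1}. \tag{2}
$$

## 3 Algorithm and Analyses

Q-MMR starts from $w_0=(1,\dots,1)$. For $h=1,\dots,H$, it chooses a $\mathcal G_h$-measurable vector $w_h\in\mathbb R^n$ and incurs the loss
$$
L_h=\sup_{f\in\mathcal F_h}\Big|\frac1n\sum_{i=1}^n\big(w_h^if(s_h^i,a_h^i)-w_{h-1}^if(s_h^i,\pi)\big)\Big|.
$$
It returns $\widehat J=\sum_{h=1}^H\langle w_h,r_h\rangle$. In this section the weights are otherwise arbitrary: they may be negative, and they need not minimize $L_h$. Set $L_0=0$.

**Intuition.** On arrival at level $h$, the weighted sample has value $\langle w_{h-1},v_h\rangle$ still to collect. This balance starts at $J(\pi)$ and ends at $0$. Each level lowers it by the weighted reward paid there, up to one matching error and one sampling error.

### 3.1 Finite-Sample Guarantee

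**Theorem 1.** *Under Assumption 1, for any weights as above, with probability at least $1-\delta$,*
$$
|\widehat J-J(\pi)|\le\sum_{h=0}^H(L_h+\epsilon_h),\qquad \epsilon_h=V_{\max}\|w_h\|_n\sqrt{\frac{\ell}{2n}}.
$$

*Proof.* Let $m_0=J(\pi)=\langle w_0,q_0\rangle$ and $m_{h+1}=\langle w_h,v_{h+1}\rangle$, so that $m_{H+1}=0$. For $0\le h\le H$,
$$
\langle w_h,r_h\rangle+m_{h+1}-m_h=\underbrace{\langle w_h,\;r_h+v_{h+1}-q_h\rangle}_{\xi_h}+\big(\langle w_h,q_h\rangle-m_h\big). \tag{3}
$$
The last term has absolute value at most $L_h$, by realizability. Given $\mathcal G_h$, the vector $w_h$ is fixed, and $r_h+v_{h+1}$ has independent coordinates in $[0,V_{\max}]$, one from each trajectory. Its conditional mean is $q_h$, by the Bellman equation. So (2) gives $|\xi_h|\le\epsilon_h$ except with probability $\delta/(H+1)$. Now sum (3) over the $H+1$ levels: the left sides add up to $\widehat J-J(\pi)$, and the failure probabilities add up to at most $\delta$. ∎

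**Full strength.** The hypotheses are exactly those of Li and Jiang, and $\epsilon_h$ is half the corresponding term of (1). Hence Theorem 1 implies (1). The factor of two arises because we use the range $[0,V_{\max}]$ of the Bellman target instead of the range $[-V_{\max},V_{\max}]$ of the residual.

### 3.2 Removing the Union Bound over Levels

The $\xi_h$ are conditionally centered, so they should partly cancel. Azuma's inequality does not apply directly, because the weights have no a priori bound. We instead renormalize at every level. Each renormalization adds at most $1$ to an exponential moment.

**Theorem 2.** *Under the hypotheses of Theorem 1, with probability at least $1-\delta$,*
$$
|\widehat J-J(\pi)|\le\sum_{h=1}^HL_h+V_{\max}\sqrt{\frac{\ell}{n}\sum_{h=0}^H\|w_h\|_n^2}.
$$

*Proof.* Put $\lambda=\sqrt\ell$ and
$$
M_h=\sum_{t=0}^h\xi_t,\qquad \sigma_h^2=\frac{V_{\max}^2}{4n}\sum_{t=0}^h\|w_t\|_n^2>0,\qquad \Phi_h=\exp\Big(\frac{\lambda M_h}{\sigma_h}-\lambda^2\Big).
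$$
Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb Ee^{c(Y-\mathbb EY)}\le e^{c^2V_{\max}^2/8}$ for $Y\in[0,V_{\max}]$ and $c\in\mathbb R$. Applied to each of the $n$ summands of $\xi_0$, it gives $\mathbb E\Phi_0\le1$.

For $h\ge1$, the quantities $M_{h-1}$, $\sigma_h$ and $\theta=\sigma_{h-1}/\sigma_h\in(0,1]$ are $\mathcal G_h$-measurable. The same lemma, applied conditionally, gives
$$
\mathbb E[\Phi_h\mid\mathcal G_h]\le\exp\Big(\theta\,\frac{\lambda M_{h-1}}{\sigma_{h-1}}-\frac{1+\theta^2}{2}\lambda^2\Big)\le\Phi_{h-1}^{\theta}\le1+\Phi_{h-1},
$$
where the middle step uses $1+\theta^2\ge2\theta$. Thus $\mathbb E\Phi_H\le H+1$, and Markov's inequality yields
$$\mathbb P(M_H>2\lambda\sigma_H)=\mathbb P(\Phi_H>e^{\ell})\le\delta/2.$$
The same holds for $-M_H$. Finally, summing (3) gives $|\widehat J-J(\pi)|\le\sum_hL_h+|M_H|$. ∎

**Horizon dependence.** Theorem 2 also implies (1). When the norms $\|w_h\|_n$ are comparable, it improves the statistical term by a factor of order $\sqrt H$.

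## 4 Understanding the Learned Weights

We now remove the dependence on the data. In this section $w_h$ is the minimizer of $L_h$ with the smallest $\|w_h\|_n$. Expectations are under the behavior policy, and $\|f\|_2^2=\mathbb E[f(s_h,a_h)^2]$ for $f$ on level $h$. The assumption and definitions below are those of Li and Jiang, with $\kappa$ the largest of their leverage constants.

**Assumption 2 (Bounded leverage).** There is $\kappa\ge1$ such that $\|f\|_\infty\le\sqrt\kappa\,\|f\|_2$ for every $h$ and every $f\in\operatorname{span}\mathcal F_h$.

**Population weights.** Let $w_0^\star=1$. For $h\ge1$, let $w_h^\star$ be the function $w$ of smallest $\|w\|_2$ among the minimizers of
$$
\sup_{f\in\mathcal F_h}\big|\mathbb E[w(s_h,a_h)f(s_h,a_h)-w^\star_{h-1}(s_{h-1},a_{h-1})f(s_h,\pi)]\big|.
$$
Write $w_h^\star|_n$ for its vector of values on the sample.

**Stability.** For $f\in\operatorname{span}\mathcal F_{t+1}$, let $K_tf$ be the population least-squares fit of $f(s_{t+1},\pi)$ in $\operatorname{span}\mathcal F_t$. For $1\le t<h\le H$, let $\rho_{t:h}$ be the operator norm of $K_t\cdots K_{h-1}$ with respect to $\|\cdot\|_\infty$, and let $\rho_{h:h}=1$.

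Our bound uses three summary quantities. The first is the spectral norm $\Gamma\ge1$ of the lower-triangular $H\times H$ matrix with $(h,t)$ entry $\rho_{t:h}$. The others are
$$
W=\Big(\sum_{h=0}^H\|w_h^\star\|_2^2\Big)^{1/2},\qquad \gamma=\frac{\kappa\big(1+\sqrt{2\log(H^2/\delta)}\big)}{\sqrt n}.
$$

**Theorem 3 (Random-design bound).** *Suppose that Assumption 2 holds and $\gamma\Gamma\le1/4$. With probability at least $1-\delta$, every $L_h$ is zero and*
$$
\Big(\sum_{h=1}^H\big\|w_h-w_h^\star|_n\big\|_n^2\Big)^{1/2}\le5\gamma\Gamma W.
$$
*If Assumption 1 also holds, then $|\widehat J-J(\pi)|\le3V_{\max}W\sqrt{\ell/n}$ with probability at least $1-2\delta$.*

The proof is in Appendix B.1.

**Comparison with the original bound.** Corollary 10 of Li and Jiang has $\sum_h\|w_h^\star\|_2\ge W$ in its leading term, plus a term of order $1/n$ that involves covering numbers. Our conclusion is therefore stronger, up to absolute constants.

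The hypotheses differ, because their sample-size condition uses $\sum_t\rho_{t:H}$ where ours uses $\Gamma$. If all $\rho_{t:h}=1$, for example when the spans contain the constants and are closed under the transition operator of $\pi$, then $\Gamma\le H$ and their condition implies ours. In general it does not, and Appendix B.2 shows that their condition is too weak for their stated conclusion. This issue does not affect (1).

## 5 Limitations and Future Work

Theorem 1 shortens an existing argument and introduces no new technique. All our proofs need the level-$h$ targets to be conditionally independent and correctly centered given $\mathcal G_h$. They therefore do not cover behavior policies that adapt between episodes. The sample-size condition of Theorem 3 is quadratic in $\kappa$, and we have not tried to optimize it.

## Appendix A: Other Related Works

**Sequential balancing.** The closest work is Li and Jiang (2026). The estimator, the bound (1), and the observation that concentration is needed only for $Q^\pi$ are theirs. Summing (3) recovers their error decomposition. Viviano and Bradic (2021, Lemma 4.2 of the revised version) give an analogous split into imbalance terms and centered residuals for dynamic treatment effects. Level-by-level recursions of this kind are also standard in doubly robust OPE (Jiang and Li, 2016).

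**Self-normalized martingales.** Chen et al. (2026) prove scale-invariant self-normalized bounds in one dimension that depend logarithmically on the number of steps. The concentration step of Theorem 2 is a bound of that type, and we do not claim the phenomenon as new. We prove it directly, with one step per level, to obtain constants that imply (1).

**Population weights.** The $w_h^\star$ are recursive Riesz representers, as in Chernozhukov et al. (2022), restricted to $\operatorname{span}\mathcal F_h$. The linear recursion in Appendix B.1 is the feature dynamics studied by Duan et al. (2020) and Amortila et al. (2026). Li and Jiang also work it out for linear classes, and their tracking proof likewise absorbs the error into the left side of a recursive bound.

## Appendix B: Proofs and Additional Results for Section 4

### B.1 Proof of Theorem 3

Write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

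We use one standard fact (see Shawe-Taylor and Cristianini, 2004, Chapter 4). If $X_1,\dots,X_n$ are i.i.d. matrices with $|X_i|\le\beta$, then with probability at least $1-\delta'$,
$$
F:=\Big|\frac1n\sum_iX_i-\mathbb EX_1\Big|\le\frac{\beta\big(1+\sqrt{2\log(1/\delta')}\big)}{\sqrt n}. \tag{4}
$$
Indeed, $\mathbb EF^2\le\beta^2/n$, and changing one $X_i$ changes $F$ by at most $c=2\beta/n$. The bounded-differences inequality $\mathbb P(F-\mathbb EF>u)\le e^{-2u^2/(nc^2)}$ (McDiarmid, 1989) then gives (4).

**Step 1: coordinates.** By Assumption 2, $\|\cdot\|_2$ is a norm on the finite-dimensional space $\operatorname{span}\mathcal F_h$. Let $\phi_h(\cdot,\cdot)$ be the column vector of an orthonormal basis, and let $\phi_0=1$. Abbreviate $\phi_h=\phi_h(s_h,a_h)$ and $\phi_h^\pi=\phi_h(s_h,\pi)$, and set
$$
B_t=\mathbb E[\phi^\pi_{t+1}\phi_t^\top],\qquad B_{t:h}=B_{h-1}\cdots B_t,\qquad B_{h:h}=I.
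$$
The population loss vanishes exactly when $\mathbb E[w\phi_h]=\mathbb E[w_{h-1}^\star\phi_h^\pi]$. By induction, the least-norm solution is almost surely $w_h^\star=\psi_h^\top\phi_h$, where $\psi_0=1$ and $\psi_h=B_{h-1}\psi_{h-1}$. In particular, $\|w_h^\star\|_2=|\psi_h|$.

By orthonormality, $K_t\cdots K_{h-1}$ maps $x^\top\phi_h$ to $x^\top B_{t:h}\phi_t$. For unit $x$, Assumption 2 gives $\|x^\top\phi_h\|_\infty\le\sqrt\kappa$. Hence, for all $(s,a)$ and $1\le t\le h$,
$$
|B_{t:h}\phi_t(s,a)|\le\sqrt\kappa\,\rho_{t:h}. \tag{5}
$$
Averaging over $a$ gives the same bound for $\phi_t(s,\pi)$. Taking $t=h$ gives $|\phi_h|\le\sqrt\kappa$, which also holds for $h=0$.

**Step 2: concentration.** Define the block matrix
$$
Z_t=\big[\,\phi_t^\pi\phi_{t-1}^\top,\ -\phi_t\phi_t^\top\,\big],\qquad\text{so that}\qquad\mathbb EZ_t=[\,B_{t-1},\ -I\,].
$$
Let $\widehat Z_t$ be its sample mean, and let $\Delta_t=\widehat Z_t-\mathbb EZ_t$. By (5), $|B_{t:h}Z_t|\le\sqrt2\,\kappa\rho_{t:h}$. Apply (4) with $\delta'=\delta/H^2$ to each pair $(t,h)$. With probability at least $1-\delta$,
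$$
|B_{t:h}\Delta_t|\le\sqrt2\,\gamma\rho_{t:h}\qquad\text{for all }1\le t\le h\le H. \tag{6}
$$
We work on this event. Let $\widehat\Sigma_h$ be the sample mean of $\phi_h\phi_h^\top$. The case $t=h$ gives $|\widehat\Sigma_h-I|\le\sqrt2/4$, and so $0\prec\widehat\Sigma_h\preceq(5/4)^2I$.

**Step 3: perturbation.** Since every $\widehat\Sigma_h$ is invertible, zero empirical loss is attainable at every level. The least-norm weights are $w_h^i=\alpha_h^\top\phi_h(s_h^i,a_h^i)$, where $\alpha_0=1$ and
$$
\widehat Z_hb_h=0,\qquad b_h=\begin{pmatrix}\alpha_{h-1}\\ \alpha_h\end{pmatrix}.
$$
Equivalently, $\alpha_h=B_{h-1}\alpha_{h-1}+\Delta_hb_h$. Subtracting the recursion for $\psi_h$ and unrolling gives
$$
\alpha_h-\psi_h=\sum_{t=1}^hB_{t:h}\Delta_tb_t.
$$
By (6), $|\alpha_h-\psi_h|\le\sqrt2\,\gamma\sum_{t\le h}\rho_{t:h}|b_t|$. Let $E=(\sum_h|\alpha_h-\psi_h|^2)^{1/2}$. By the definition of $\Gamma$,
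$$
E\le\sqrt2\,\gamma\Gamma\Big(\sum_{t=1}^H|b_t|^2\Big)^{1/2}\le2\gamma\Gamma\Big(\sum_{t=0}^H|\alpha_t|^2\Big)^{1/2}\le2\gamma\Gamma(W+E).
$$
Since $2\gamma\Gamma\le1/2$, we get $E\le4\gamma\Gamma W\le W$.

Passing from coefficient norms to $\|\cdot\|_n$ costs a factor of at most $5/4$. This proves the tracking bound, and also $(\sum_h\|w_h\|_n^2)^{1/2}\le\frac54(W+E)\le3W$. Intersecting with the event of Theorem 2 proves the last claim. ∎

### B.2 Stability at the Last Level Is Not Enough

Let $N_h$ be the $1/8$-covering number of the unit ball of $(\operatorname{span}\mathcal F_h,\|\cdot\|_2)$. Corollary 10 of Li and Jiang assumes Assumptions 1 and 2, together with
$$
n\gtrsim\kappa^2\Big(\sum_{t=1}^H\rho_{t:H}\Big)^2\log(H^2N_hN_H/\delta)\quad\text{for all }h. \tag{7}
$$
It asserts that, with probability at least $1-\delta$, the error is at most an absolute constant times
$$
V_{\max}\sqrt{\frac{\log(H/\delta)}n}\sum_h\|w_h^\star\|_2+\frac{\kappa V_{\max}}n\sum_{1\le t\le h\le H}\rho_{t:h}\sqrt{\log\frac{H^2N_tN_h}{\delta}}\,\big(\|w_t^\star\|_2+1\big). \tag{8}
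$$
Condition (7) does not control the intermediate levels, where sampling errors can compound.

**Proposition 4.** *This assertion fails for every choice of the two absolute constants.*

*Proof.* **Construction.** Let $k=H-1$ and $R_{\max}=1$. The behavior policy always plays $0$, the target policy always plays $1$, and transitions ignore the action.

At level $1\le h\le k$, the state is $(z,u_h)$. Here $z$ is a fair bit drawn once per trajectory, and $u_h$ is a fresh uniform draw from $\{0,2\}$. The state $s_H$ is a fresh fair sign. All rewards vanish except $r_k$, which is an independent fair bit.

Let $\mathcal F_H=\operatorname{span}\{s_H\}$. For $h\le k$, let
$$
\mathcal F_h=\operatorname{span}\{1,g\},\qquad g((z,u),0)=z,\qquad g((z,u),1)=zu.
$$

**Population quantities.** We have $Q^\pi=1/2$ up to level $k$ and $Q^\pi=0$ at level $H$, so Assumption 1 holds. The orthonormal basis $\sqrt2g,\sqrt2(1-g)$ shows that Assumption 2 holds with $\kappa=10$.

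For $t<k$, the operator $K_t$ fixes $1$ and $g$, while $K_k=0$. Hence all $\rho_{t:h}\le1$ and $\sum_t\rho_{t:H}=1$. Also, $w_h^\star=1$ for $h\le k$, $w_H^\star=0$, and the $N_h$ are bounded by an absolute constant.

Take $\delta=8^{-H}$ and $n=2p$ with $p=cH$, where $c$ is a sufficiently large fixed integer. Then (7) holds, and (8) is $O(H^3)$.

**A bad event.** Consider the event on which the following three conditions hold:

1. Exactly $p$ trajectories have $z=1$.
2. For every $h\le k$, the average $\bar u_h$ of $u_h$ over those trajectories is at least $1+p^{-1/2}$.
3. The averages $\bar r_{(0)}$ and $\bar r_{(1)}$ of $r_k$ over the groups $z=0$ and $z=1$ differ.

Condition 1 has probability at least $1/(n+1)$. Given the bits $z$, the remaining requirements are independent. By the central limit theorem, each of the $k$ requirements in condition 2 has probability tending to $\mathbb P(\mathcal N(0,1)\ge1)>1/7$. Condition 3 has probability at least $1/2$. For large $H$, the event therefore has probability at least $7^{-k}/(2n+2)>\delta$.

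**The error on this event.** At levels $h\le k$, the least-norm weights achieve zero loss and are constant on each group. Matching the function $1$ gives $\langle w_h,\mathbf 1\rangle=1$. Matching $g$ shows that $\mu_h=\langle w_h,z\rangle$ satisfies $\mu_h=\bar u_h\mu_{h-1}$, with $\mu_0=1/2$.

It follows that $\widehat J=\bar r_{(0)}+\mu_k(\bar r_{(1)}-\bar r_{(0)})$. Since $|\bar r_{(1)}-\bar r_{(0)}|\ge1/p$,
$$
|\widehat J-J(\pi)|\ge\frac{(1+p^{-1/2})^{H-1}}{2p}-\frac12=e^{\Omega(\sqrt H)}.
$$
For large $H$, this exceeds any fixed multiple of $H^3$. ∎
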